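# ON THE NUMBER OF TERMS IN APPROXIMATIONS BY EXPONENTIAL SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a square complex Hankel matrix with singular values $\sigma_0\ge\sigma_1\ge\cdots$. For $M\ge k$ put $\kappa=(M+1)/(M-k+1)$. We prove that $H$ lies within $C\kappa^{5/2}\log^{3/2}(2\kappa)\,\sigma_k$, in the spectral norm, of a Hankel matrix of rank at most $M$, where $C$ is an absolute constant. If $\sigma_k>0$, this matrix may be generated by a sum of $M$ exponentials. Thus, for every $\eta>0$, rank $(1+\eta)k$ suffices for an error $C_\eta\sigma_k$, whatever the size of $H$. We also show that the worst-case factor is at least $\kappa/23$, so that it stays bounded exactly when $\kappa$ does.

## 1. Introduction

We study how many terms are needed in an approximation

$$h_j\approx a_j=\sum_{m=1}^M w_m\gamma_m^j,\qquad 0\le j\le 2N, \tag{1.1}$$

with complex weights and nodes. Let $H_h=(h_{i+j})_{i,j=0}^N$ have singular values $\sigma_0\ge\sigma_1\ge\cdots$. A sum of $k$ terms generates a matrix of rank at most $k$, so its error $\|H_h-H_a\|$ in the spectral norm is at least $\sigma_k$. For infinite Hankel operators, the theorem of Adamjan, Arov and Kreĭn (AAK) [1] says that a Hankel operator of rank at most $k$ attains this bound.

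For finite matrices, Beylkin and Monzón [6, Theorems 3.1 and 3.2] obtained an approximation with error exactly $\sigma_k$, provided that the polynomial defined by the corresponding con-eigenvector has $N$ distinct roots. Their sum has $N$ terms. They observed numerically that only $k$ of these matter, and left open the conditions under which finite matrices behave as in the infinite theory.

We prove that, for every sequence with $\sigma_k>0$ and every $M\ge k$, there is a sum (1.1) with

$$\|H_h-H_a\|\le C\kappa^{5/2}\log^{3/2}(2\kappa)\,\sigma_k,\qquad \kappa=\frac{M+1}{M-k+1}. \tag{1.2}$$

Two examples show how to use this bound. If the singular values decay exponentially, we take $M=k$. The factor in (1.2) is then at most a power of $k$, so exponential sums achieve the same exponential rate, uniformly in $N$. If instead the singular values level off after index $k$, as they do for noisy data, we take $M=\lfloor 1.01k\rfloor$. Then $\kappa\le101$, and one percent more terms bring the error within an absolute constant of the noise level. We show that a proportional excess of terms is necessary for a uniform bound of this kind.

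The closest earlier results known to us require positivity or concern special ranks. Kapralov, Musco and Sheth [10] approximate positive semidefinite Hankel matrices to accuracy $\epsilon\|H\|$ by Hankel matrices of rank $O(\log N\log\epsilon^{-1})$. For positive semidefinite Toeplitz matrices, Kapralov et al. [9] obtain a nearly optimal Frobenius error, up to an additive term, with logarithmic factors in the rank. Rank one is treated in [11], and the distance to singular Hankel matrices in [16]. Connections between the method of [6] and AAK theory are developed in [2]. The estimate (1.2) needs no positivity, has no additive term, and does not depend on $N$.

The proof uses several known ideas. The relaxation in Section 5.2 is the dual problem of rational minimax approximation associated with Ruttan's optimality condition [17, 19]; a related relaxation is used for model reduction in [18]. We estimate it by volume sampling, as in [3, 7]. The use of a rational multiplier to count singular values follows [5]. The appendix adapts arguments of Zygmund [20], Pekarskii [12], Baranov and Zarouf [4], Peller [13] and Rochberg [14].

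Section 2 collects the facts we need, and Section 3 states the results. In Section 4 we construct an approximation with $O(k)$ terms, and in Section 5 we reduce their number to $M$. Section 6 contains the example that gives the lower bound. Three analytic estimates are proved in the appendix.

## 2. Preliminary considerations: Hankel forms and recurrences

Throughout, $n=N+1$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. Integrals over the unit circle $\mathbb T$ use normalized arc length.

### 2.1. Hankel matrices as bilinear forms

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, with $\mathcal P_d=\{0\}$ for $d<0$. We write $f^*(z)=\overline{f(1/\bar z)}$ and $\|f\|^2=\int_{\mathbb T}|f|^2$. For $f\in\mathcal P_N$, this integral equals the average of $|f|^2$ over any $n$ or more equally spaced points of $\mathbb T$.

We identify $h\in\mathbb C^{2N+1}$ with the functional on $\mathcal P_{2N}$ given by $h(z^j)=h_j$. Then $H_h$ is the matrix of the form $(f,g)\mapsto h(fg)$ on $\mathcal P_N$.

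The singular values of a form are those of its matrix in an orthonormal basis. They are indexed from zero and extended by zeros. With $S_1$ and $S_2$ denoting the nuclear and Frobenius norms, we have

$$\sigma_{i+j}(A+B)\le\sigma_i(A)+\sigma_j(B),\qquad \sigma_{i+j}(AB)\le\sigma_i(A)\sigma_j(B),\qquad \sigma_i(A)\le\frac{\|A\|_{S_p}}{(i+1)^{1/p}}. \tag{2.1}$$

We use two classical factorizations. By Takagi's theorem [8], a complex symmetric form is diagonal in some orthonormal basis, with its singular values on the diagonal. By the matrix Fejér–Riesz theorem [15], an $r\times r$ trigonometric polynomial of degree at most $d$ that is positive semidefinite on $\mathbb T$ equals $\Theta\Theta^*$ there, for an $r\times r$ matrix $\Theta$ with entries in $\mathcal P_d$.

### 2.2. Recurrences

Let $\mathcal E_M$ be the set of sequences that annihilate $b\,\mathcal P_{2N-M}$ for some nonzero $b\in\mathcal P_M$. These sets increase with $M$. They are closed, since we may normalize $\|b\|=1$. They have the following properties.

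* If $a\in\mathcal E_M$, then $\operatorname{rank}H_a\le M$, since the kernel contains $b\,\mathcal P_{N-M}$.
* Multiplying the polynomials $b$ gives $\mathcal E_M+\mathcal E_{M'}\subset\mathcal E_{M+M'}$.
* If $M>N$, every sequence belongs to $\mathcal E_M$, since there are fewer equations than coefficients of $b$.
* The sums (1.1) with distinct nonzero nodes form a dense subset of $\mathcal E_M$.

For the last property, let $M\le2N$. The annihilator of $b\,\mathcal P_{2N-M}$ has dimension $M$ and depends continuously on $b\neq0$. When $b$ has $M$ distinct nonzero roots $\gamma_m$, it is spanned by the sequences $(\gamma_m^j)$. For $M>2N$, every sequence has the form (1.1).

### 2.3. Samples on the unit circle

Let

$$X=\{x:x^{2n}=1\},\qquad Y=\{y:y^n=\mathrm i\}.$$

Each point of $Y$ is the midpoint of an arc between neighboring points of $X$. A function $\phi$ on $X$ defines the functional

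$$[\phi](F)=\frac1{2n}\sum_{x\in X}\phi(x)F(x)\,x,\qquad F\in\mathcal P_{2N}.$$

Every sequence arises in this way, $[1]=0$, and $\|H_{[\phi]}\|\le\max|\phi|$. For $b\in\mathcal P_K$, expanding $b\phi$ in the basis $1,x,\dots,x^{2n-1}$ shows that

$$[\phi]\text{ annihilates }b\,\mathcal P_{2N-K}\iff b\phi\text{ agrees on $X$ with an element of }\mathcal P_K. \tag{2.2}$$

## 3. Approximation theorems for finite Hankel matrices

For integers $0\le k\le M$, let $\kappa=(M+1)/(M-k+1)$.

**Theorem 3.1.** *For every $N$ and every $h\in\mathbb C^{2N+1}$, there is $a\in\mathcal E_M$ such that*

$$\|H_h-H_a\|\le C\kappa^{5/2}\log^{3/2}(2\kappa)\,\sigma_k(H_h).$$

*In particular, $H_a$ has rank at most $M$. If $\sigma_k(H_h)>0$, then $a$ may be chosen of the form (1.1) with distinct nonzero nodes.*

Take $M=\lfloor(1+\eta)k\rfloor$, so that $\kappa\le1+1/\eta$. Since the first and last rows of a Hankel matrix contain the whole sequence, we obtain

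**Corollary 3.2.** *Let $0<\eta\le1$ and $\sigma_k(H_h)>0$. There is a sum (1.1) with at most $(1+\eta)k$ terms such that*

$$\Big(\sum_{j=0}^{2N}|h_j-a_j|^2\Big)^{1/2}\le\sqrt2\,\|H_h-H_a\|\le C\eta^{-5/2}\log^{3/2}(2/\eta)\,\sigma_k(H_h).$$

The dependence on $\kappa$ cannot be removed from the matrix estimate.

**Theorem 3.3.** *For all $0\le k\le M$ there is a square Hankel matrix $H$, of size depending on $k$ and $M$, such that $\sigma_k(H)>0$ and every Hankel matrix $H'$ of rank at most $M$ satisfies*

$$\|H-H'\|\ge\frac{\kappa}{23}\,\sigma_k(H).$$

**Remark 3.4.** A bound $O(\sigma_k)$ in the spectral norm, valid for all square Hankel matrices, therefore holds along a family of pairs $(k,M)$ if and only if $k/(M-k+1)$ is bounded. Rank $(1+\eta)k$ is enough for each fixed $\eta>0$, and rank $k+o(k)$ is not.

**Remark 3.5.** Reversing the order of the rows gives the same results for Toeplitz matrices.

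**Remark 3.6.** Our nodes come from a different construction than that of [6]. We make no claim about the roots of the con-eigenpolynomial used there.

## 4. A suboptimal approximation

We first allow a large multiple of $k$ terms.

**Proposition 4.1.** *There is an absolute integer $c_0$ such that, for all $h$ and $k\ge0$, some $a\in\mathcal E_{c_0k}$ satisfies $\|H_h-H_a\|\le C\sigma_k(H_h)$.*

*Proof.* By homogeneity and closedness, it suffices to obtain an error $O(1)$ when $\sigma_k(H_h)<1$. Write the Toeplitz matrix $(h_{N+j-i})$ as $T_1+\mathrm iT_2$, with $T_1,T_2$ Hermitian and Toeplitz. By (2.1), $\sigma_{2k}(T_l)<1$.

Adding $2I$, we are reduced to a Hermitian Toeplitz matrix $A=(t_{j-i})$ with all but $r=2k$ eigenvalues in $(1,3)$. We must approximate it, with error $O(1)$, using $O(r)$ exponentials. By closedness, we may assume that $A$ is generic.

*A representation with few nonpositive terms.* Regard $t$ as a functional on Laurent polynomials. Let $v\in\mathcal P_N$ have as coefficients the first column of the adjugate of $A$, and put $b=v+z^nv^*$. Then $t(z^{-j}v)=0$ for $1\le j\le N$. By Hermitian symmetry, also $t(z^{-j}b)=0$ for these $j$.

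For $A=I$ we have $b=1+z^n$. Hence a generic $A$ is invertible and its polynomial $b$ has $n$ distinct nonzero roots $\gamma$. Solving the recurrence gives $t_j=\sum_\gamma w_\gamma\gamma^j$ for $|j|\le N$. The roots are symmetric under $\gamma\mapsto1/\bar\gamma$, and uniqueness of the weights gives $w_{1/\bar\gamma}=\overline{w_\gamma}$. The quadratic form of $A$ is

$$\sum_\gamma w_\gamma f(\gamma)\overline{f(1/\bar\gamma)}.$$

The values $f(\gamma)$ are coordinates on $\mathcal P_N$. Thus no weight is zero, and each negative weight on $\mathbb T$ and each pair of roots off $\mathbb T$ accounts for one negative eigenvalue. After removing at most $2r$ terms we are left with

$$P[f]=\sum w_\gamma|f(\gamma)|^2,\qquad w_\gamma>0,\quad\gamma\in\mathbb T,$$

a sum of at most $n$ terms. Moreover,

$$\|f\|^2\le P[f]\le3\|f\|^2 \tag{4.1}$$

on a subspace $V\subset\mathcal P_N$ of codimension at most $3r$.

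*Few arcs carry a large weight.* Partition $\mathbb T$ into $n$ equal arcs $I$, centered at the $n$-th roots of unity $x_I$. Call $I$ heavy if its nodes have total weight greater than $10/n$, and light otherwise. Summing the inequalities

$$\sup_I|f|^2\le\frac n{2\pi}\int_I|f|^2\,d\theta+2\int_I|ff'|\,d\theta$$

gives $\sum_I\sup_I|f|^2\le14n\|f\|^2$. The light arcs therefore contribute a form of norm at most $140$. It remains to show that the heavy arcs contain $O(r)$ nodes.

Let $\nu$ be the number of heavy arcs. Form $P'\le P$ by deleting the light arcs and scaling the total weight of each heavy arc down to $10/n$. Then $\|P'\|\le140$, and at most $3r$ eigenvalues of $P'$ exceed $3$. The polynomials $f_I=n^{-1/2}\sum_{j=0}^N(\bar x_Iz)^j$ are orthonormal, and $|f_I|^2\ge4n/\pi^2$ on $I$. Hence

$$4\nu\le\sum_{I\text{ heavy}}P'[f_I]\le420r+3\nu,$$

so that $\nu\le420r$.

*These arcs contain few nodes.* On $\mathbb T$ define

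$$\rho(x)=\sum_{I\text{ heavy}}\frac{36}{n^2|x-(1+1/n)x_I|^2}.$$

This is the restriction of a rational function, bounded at infinity, with a denominator of degree $2\nu$. We have $\rho\ge2$ on the heavy arcs. Also $\sum_{x^n=1}\rho(x)\le C\nu$, so $\rho>1$ at only $O(r)$ of the $n$-th roots of unity.

Let $W$ consist of those $f\in V$ that vanish at these exceptional roots, are divisible by the denominator of $\rho$, and satisfy $\rho f\in V$. Its codimension is $O(r)$. For $f\in W$ we have $\|\rho f\|\le\|f\|$, so the heavy arcs contribute at most $\frac14P[\rho f]\le\frac34\|f\|^2$ to $P[f]$.

By (4.1), the contribution of the light arcs is positive definite on $W$. They therefore contain at least $\dim W=n-O(r)$ nodes, which leaves $O(r)$ nodes in the heavy arcs. ∎

## 5. Reduction of the number of terms

We now prove Theorem 3.1. Its last assertion follows from the first by density, after increasing $C$. By homogeneity and closedness, it suffices to bound the error by $C\kappa^{5/2}\log^{3/2}(2\kappa)$ when $\sigma_k(H_h)\le1$.

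The cases $k=0$ and $M>N$ are trivial. If $M>2k$ we may replace $M$ by $2k$, for which $\kappa<2$. So let $1\le k\le M\le\min(2k,N)$, and set

$$u=\Big\lfloor\frac{M-k}{5+2c_0}\Big\rfloor,\qquad d=k+5u,\qquad K=c_0k,\qquad\lambda=\frac{k+1}{u+1}.$$

Then

$$d+2c_0u\le M,\qquad d\le\min(2k,N),\qquad1\le\lambda\le C\kappa. \tag{5.1}$$

By Proposition 4.1, (2.1), and a rescaling by an absolute constant, we may also assume that $h\in\mathcal E_K$. Fix a nonzero $b\in\mathcal P_K$ such that $h$ annihilates $b\,\mathcal P_{2N-K}$, and write $h=[\phi]$.

### 5.1. Subsets of $2d+2$ samples

For $S\subset X$ with $|S|=2d+2$, let $\omega(z)=\prod_{x\in S}(z-x)$. On $\mathcal P_d$ define

$$B_S(f_1,f_2)=\sum_{x\in S}\frac{\phi(x)f_1(x)f_2(x)}{\omega'(x)},\qquad\|f\|_S^2=\sum_{x\in S}\frac{|f(x)|^2}{|\omega'(x)|}.$$

**Proposition 5.1.** *With respect to $\|\cdot\|_S$, at least $u+1$ of the $d+1$ singular values of $B_S$ are at most $\tau=C\lambda\log(2\lambda)$.*

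*Proof.* Put $g=(z^{2n}-1)/\omega$. This polynomial vanishes on $X\setminus S$, and $xg(x)=2n/\omega'(x)$ on $S$. Hence $B_S(f_1,f_2)=h(gf_1f_2)$.

Lemma 8.1 provides a factorization $g=g_1g_2$ with $g_i\in\mathcal P_{N-d}$, and a set $Y_0\subset Y$ of $u$ points. For an absolute constant $C_0$, the function $\mu=\max(|g_1/g_2|,|g_2/g_1|)$ satisfies

$$\sum_{y\in Y\setminus Y_0,\ \mu(y)>C_0}\mu(y)\le Ck\log(2\lambda). \tag{5.2}$$

Let $W=\{f\in\mathcal P_d:f|_{Y_0}=0\}$, with a $\|\cdot\|_S$-orthonormal basis $\{f_j\}$. Choose a nonzero $\psi\in\mathcal P_d$ with $|\psi|^2=\sum|f_j|^2$ on $\mathbb T$. Then $|\psi(y)|$ is the largest value of $|f(y)|$ over unit vectors $f\in W$.

Let $\delta$ denote arc distance to $S$. The expansion

$$\frac{f(z)^2}{\omega(z)}=\sum_{x\in S}\frac{f(x)^2}{\omega'(x)(z-x)}$$

gives $|\psi|^2\le C|\omega|/\delta$. On $Y$ we have $|g\omega|=2$ and $|g_i|^2\le\mu|g|$. Therefore

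$$|\psi g_i|^2\le C\mu/\delta\ \text{ on }Y,\qquad\psi g_i=0\ \text{ on }Y_0. \tag{5.3}$$

We next estimate the distance in $\mathcal P_N$ from $\psi g_i$ to $\psi b\,\mathcal P_{N-d-K}$. By duality it equals

$$\sup_U\Big|\frac1n\sum_{y\in Y}\psi(y)g_i(y)U(y)\,y\Big|.$$

Here $\frac1n\sum_Y|U|^2=1$, and $\sum_Y\psi bU\,y^{j+1}=0$ for $0\le j\le N-d-K$. As in (2.2), these conditions imply that $\psi bU$ agrees on $Y$ with an element of $\mathcal P_{d+K}$.

By (5.3) and Lemma 8.2, the points with $\mu\le C_0$ contribute $O(\sqrt k)$. Since $n\delta\ge1$ on $Y$, Cauchy–Schwarz and (5.2) bound the contribution of the other points by $C\sqrt{k\log(2\lambda)}$. Consequently there are

$$\tilde g_i\in g_i+b\,\mathcal P_{N-d-K}\quad\text{with}\quad\|\psi\tilde g_i\|^2\le Ck\log(2\lambda).$$

Let $A_i:W\to\mathcal P_N$ be multiplication by $\tilde g_i$. Then $\|A_i\|_{S_2}=\|\psi\tilde g_i\|$, so $\sigma_u(A_i)^2\le C\lambda\log(2\lambda)$. Since $h$ annihilates $b\,\mathcal P_{2N-K}$, the restriction of $B_S$ to $W$ has matrix $A_1^{\mathsf T}H_hA_2$. Passing from $W$ to $\mathcal P_d$ adds $u$ rows and $u$ columns. Thus (2.1) gives

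$$\sigma_{k+4u}(B_S)\le\sigma_{k+2u}(A_1^{\mathsf T}H_hA_2)\le\sigma_u(A_1)\,\sigma_k(H_h)\,\sigma_u(A_2)\le\tau.$$

As $d=k+5u$, this is the assertion. ∎

### 5.2. From subsets to all samples

**Proposition 5.2.** *Let $\Lambda=C\lambda\tau$, with $C$ sufficiently large. For any weights $w_x\ge0$ on $X$, there is a nonzero pair $(p,q)\in\mathcal P_d^2$ such that*

$$\sum_xw_x|\phi q-p|^2(x)\le\Lambda^2\sum_xw_x|q(x)|^2.$$

*Proof.* Both sides depend on $w$ only through the moments

$$\sum w_xx^j,\qquad\sum w_x\phi(x)x^j,\qquad\sum w_x|\phi(x)|^2x^j,\qquad|j|\le d.$$

These amount to $8d+4$ real numbers. By Carathéodory's theorem for cones, we may assume that the support of $w$ has at most $8d+4$ points. All sets below are subsets of this support.

Let $E$ and $Q$ be the matrices of the maps $(p,q)\mapsto\sqrt w(\phi q-p)$ and $(p,q)\mapsto\sqrt w\,q$. Subscripts denote sets of rows. Suppose that the proposition fails. Then $E$ is injective, and after a change of basis in $\mathcal P_d^2$ we have $E^*E=I$ and $\|Q\|\le1/\Lambda$.

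Put $t=u+1$. Applying the Cauchy–Binet formula to the coefficient of $z^t$ in $\det(E^*E+zQ^*Q)$, we find

$$\sum_{|A|=2d+2-t,\ |T|=t}\Big|\det\begin{pmatrix}E_A\\Q_T\end{pmatrix}\Big|^2\le\binom{2d+2}t\Lambda^{-2t}. \tag{5.4}$$

We now bound this sum from below. Let $|S|=2d+2$ and $\det E_S\ne0$. Under the pairing $\sum_Sf_1f_2/\omega'$ on $\mathbb C^S$, the space $\mathcal P_d$ is its own annihilator. Hence $B_S$ is nondegenerate, since $B_S(q,\cdot)=0$ would force $\phi q=p$ on $S$ for some $p\in\mathcal P_d$.

Take a Takagi basis $\{f_j\}$ for $B_S$, with singular values $s_j>0$. If $r=\phi q-p$ on $S$, then $B_S(q,f_j)=\sum_Srf_j/\omega'$, and so

$$q=\sum_j\frac{f_j}{s_j}\sum_{x\in S}\frac{r(x)f_j(x)}{\omega'(x)}.$$

Fix square roots of the numbers $\omega'(x)$. The last formula says that

$$Z:=Q_SE_S^{-1}=DGD^{-1},$$

where

$$D=\operatorname{diag}\big(\sqrt{w_x}\sqrt{\omega'(x)}\big),\qquad G_{xx'}=\sum_j\frac1{s_j}\frac{f_j(x)}{\sqrt{\omega'(x)}}\frac{f_j(x')}{\sqrt{\omega'(x')}}.$$

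The matrix $G$ is symmetric, and its nonzero singular values are $1/s_j$. For $t$-element sets $T,T'\subset S$, symmetry gives $|\det Z_{TT'}|\,|\det Z_{T'T}|=|\det G_{TT'}|^2$. The arithmetic–geometric mean inequality and Proposition 5.1 now yield

$$\sum_{T,T'}|\det Z_{TT'}|^2\ge\sum_{T,T'}|\det G_{TT'}|^2=\sum_{|J|=t}\prod_{j\in J}s_j^{-2}\ge\tau^{-2t}. \tag{5.5}$$

Multiply (5.5) by $|\det E_S|^2$ and sum over $S$. We have $\sum_S|\det E_S|^2=1$ and

$$|\det E_S|\,|\det Z_{TT'}|=\Big|\det\begin{pmatrix}E_{S\setminus T'}\\Q_T\end{pmatrix}\Big|.$$

Each pair $(A,T)$ in (5.4) occurs for at most $\binom{8d+4}t$ choices of $T'$. Using $\binom mt\le(em/t)^t$, we obtain

$$\tau^{-2t}\le\binom{8d+4}t\binom{2d+2}t\Lambda^{-2t}\le\Big(\frac{C_1\lambda}\Lambda\Big)^{2t}$$

with $C_1$ absolute. This is impossible if $\Lambda>C_1\lambda\tau$. ∎

**Corollary 5.3.** *There are $p_1,p_2,q_1,q_2\in\mathcal P_d$, with $q_1,q_2$ not both zero, such that*

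$$|\phi q_1-p_1|^2+|\phi q_2-p_2|^2\le\Lambda^2\big(|q_1|^2+|q_2|^2\big)\quad\text{on }X. \tag{5.6}$$

*Proof.* Consider the vectors $|\phi q-p|^2-\Lambda^2|q|^2\in\mathbb R^X$ with $\|p\|^2+\|q\|^2=1$. Their convex hull is compact. If it missed the nonpositive orthant, a strictly separating functional would give weights contradicting Proposition 5.2.

Thus the inequality holds with finitely many pairs $(p_i,q_i)$, not all zero, in place of two. It depends only on the $2\times2$ trigonometric polynomial $\sum_i(p_i,q_i)^{\mathsf T}(\bar p_i,\bar q_i)$. By the Fejér–Riesz theorem, two pairs suffice. If $q_1=q_2=0$, then $p_1,p_2$ vanish on $X$ and are zero too, a contradiction. ∎

### 5.3. Selection of the nodes

We take $d$ of the nodes from a random combination of $q_1$ and $q_2$.

*Proof of Theorem 3.1.* On $X$ put

$$r_i=\phi q_i-p_i,\qquad\phi_{ij}=\frac{r_i\bar q_j}{|q_1|^2+|q_2|^2},$$

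with $\phi_{ij}=0$ where the denominator vanishes. By (5.6), $|\phi_{ij}|\le\Lambda$ and $r_i=\sum_j\phi_{ij}q_j$ everywhere on $X$. Moreover,

$$b\,z^d(q_1q_1^*+q_2q_2^*)\,\phi_{ij}=(b\phi\,q_i-bp_i)\,z^dq_j^*\quad\text{on }X.$$

By (2.2), the sequences $v_{ij}=[\phi_{ij}]$ belong to $\mathcal E_{K+2d}$. Their Hankel matrices have norm at most $\Lambda$ and rank $O(k)$. Hence

$$\|H_{v_{ij}}\|_{S_1}\le Ck\Lambda,\qquad\|H_{v_{ij}}\|_{S_2}^2\le Ck\Lambda^2. \tag{5.7}$$

Since $[1]=0$, we also have

$$h(q_iF)=\sum_jv_{ij}(q_jF),\qquad F\in\mathcal P_{2N-d}. \tag{5.8}$$

Let $\nu_{ij}$ be the measure representing $v_{ij}$ in Lemma 8.3. Choose $\xi$ uniformly on the unit sphere of $\mathbb C^2$, and set

$$q=\xi_1q_1+\xi_2q_2,\qquad f_j=q_j/q,$$

with $f_j=0$ at the zeros of $q$. Almost surely $q\ne0$. Unless $z$ is a common zero of $q_1$ and $q_2$, the ratio $|q(z)|^2/(|q_1(z)|^2+|q_2(z)|^2)$ is uniform on $[0,1]$. Therefore

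$$\mathbb P(|f_j(z)|>t)\le t^{-2}\qquad(z\in\mathbb C,\ t>0). \tag{5.9}$$

In particular, $f_j$ is almost surely integrable with respect to $|\nu_{ij}|$. Define $v(F)=\sum_{i,j}\xi_i\int Ff_j\,d\nu_{ij}$ for $F\in\mathcal P_{2N}$. The measures have no atoms, so (5.8) gives $v(qF)=h(qF)$ for all $F\in\mathcal P_{2N-d}$. That is,

$$h-v\in\mathcal E_d.$$

Split $f_j=f_j^{(1)}+f_j^{(2)}$, keeping in $f_j^{(1)}$ the values of modulus greater than $\sqrt\lambda$. Let $v=v^{(1)}+v^{(2)}$ be the corresponding splitting. By (5.9),

$$\mathbb E|f_j^{(1)}(z)|\le2\lambda^{-1/2},\qquad\mathbb E|f_j^{(2)}(z)|^2\le1+\log\lambda.$$

Combining (2.1), Lemma 8.3 and (5.7), and using $|\xi_i|\le1$, we get

$$\mathbb E\,\sigma_{2u}(H_v)\le\frac{\mathbb E\|H_{v^{(1)}}\|_{S_1}}{u+1}+\frac{\mathbb E\|H_{v^{(2)}}\|_{S_2}}{\sqrt{u+1}}\le C\Lambda\sqrt{\lambda\log(2\lambda)}.$$

Fix a $\xi$ for which $\sigma_{2u}(H_v)$ satisfies this bound. Proposition 4.1 gives $a'\in\mathcal E_{2c_0u}$ with $\|H_v-H_{a'}\|\le C\sigma_{2u}(H_v)$. By (5.1), the sequence $a=h-v+a'$ belongs to $\mathcal E_M$, and

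$$\|H_h-H_a\|\le C\Lambda\sqrt{\lambda\log(2\lambda)}\le C\kappa^{5/2}\log^{3/2}(2\kappa).\qquad∎$$

## 6. An example

*Proof of Theorem 3.3.* Put

$$s=M-k,\qquad r=2s+1,\qquad m=\lfloor k/(4r)\rfloor+1,\qquad N=k+2r-1.$$

Note that $\kappa=1+k/(s+1)\le9m$. With $y=z^{2r}$, define

$$D=1+y+\dots+y^{m-1},\qquad q=z^lD^2,\qquad l=k-4r(m-1).$$

Then $\deg q=k$ and $\|q\|^2=m(2m^2+1)/3$. For $f\in\mathcal P_{2r-1}$ we have $\|qf\|=\|q\|\,\|f\|$ and $\|Df\|=\sqrt m\,\|f\|$.

Let $h^0(F)$ be the sum of the residues of $F/q$ in $\mathbb C$. Its Hankel matrix has rank $k$ and kernel $V=q\,\mathcal P_{2r-1}$. Choose a functional $v$ with

$$v(q^2F)=\|q\|^2F_{r-1},\qquad F\in\mathcal P_{4r-2},$$

where $F_{r-1}$ is the coefficient of $z^{r-1}$. The restriction of its form to $V$ has norm $1$.

Consider $H(t)=tH_{h^0}+H_v$ as $t\to\infty$. In the decomposition $V^\perp\oplus V$, the Schur complement of the first diagonal block tends to the form of $v$ on $V$. Subtracting this complement from the second diagonal block leaves a matrix of rank $k$. Hence $\limsup\sigma_k(H(t))\le1$.

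Let $R$ be the lower limit of the distance from $H(t)$ to the Hankel matrices of rank at most $M$. It is at most $\|H_v\|$. Along a subsequence, the errors of best approximations converge to a Hankel matrix $H_e$ of norm $R$. The Schur complements of these approximations have rank at most $s$. So the form of $v-e$ on $V$ has rank at most $s$.

On $\mathcal P_{r-1}$ consider the form

$$(f,g)\mapsto(v-e)\big(q^2(1-y)fg\big).$$

It is the difference of the forms induced by $v-e$ on $q\,\mathcal P_{r-1}$ and on $z^rq\,\mathcal P_{r-1}$. Its rank is thus at most $2s<r$. The part due to $v$ is $\|q\|^2$ times a permutation matrix. The part due to $e$ must therefore have norm at least $\|q\|^2$.

On the other hand,

$$q^2(1-y)fg=(qf)(z^lDg)-(z^rqf)(z^{l+r}y^{m-1}Dg),$$

and all four factors belong to $\mathcal P_N$. Hence $\|q\|^2\le2R\|q\|\sqrt m$, which gives

$$R\ge\frac m{\sqrt6}\ge\frac\kappa{9\sqrt6}>\frac\kappa{23}.$$

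For large $t$, the matrix $H(t)$ has the required property. Its rank exceeds $M$, so $\sigma_k(H(t))>0$. ∎

## 7. Conclusions

The singular values of a finite Hankel matrix determine the length of its exponential approximations up to a factor arbitrarily close to one. More precisely, let $r(\epsilon)$ be the number of singular values greater than $\epsilon>0$, and let $M(\epsilon)$ be the least number of terms giving spectral error at most $\epsilon$. Theorem 3.1 and density yield

$$r(\epsilon)\le M(\epsilon)\le(1+\eta)\,r(\epsilon/C_\eta),$$

where $C_\eta$ depends only on $\eta>0$.

We have not determined the exact growth of the worst-case factor. It lies between constant multiples of $\kappa$ and $\kappa^{5/2}\log^{3/2}(2\kappa)$, and we expect the lower bound to be correct. Our constants are large, and we have not analyzed the construction as a numerical algorithm.

## 8. Appendix

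We prove the three estimates used in Section 5.

### 8.1. A balanced factorization

**Lemma 8.1.** *Let $0\le u\le d\le N$, and let $S\subset X$ have $2d+2$ points. The polynomial $g=\prod_{x\in X\setminus S}(z-x)$ has a factorization $g_1g_2$, with $\deg g_i=N-d$, with the following property. If $\mu=\max(|g_1/g_2|,|g_2/g_1|)$ and $Y_0$ consists of $u$ points of $Y$ where $\mu$ is largest, then*

$$\sum_{y\in Y\setminus Y_0,\ \mu(y)>C_0}\mu(y)\le C(d+1)\log\frac{2(d+1)}{u+1},$$

*where $C_0$ is an absolute constant.*

*Proof.* The case $d=N$ is trivial. Otherwise, assign the zeros of $g$ alternately, in their order on $\mathbb T$, to monic polynomials $g_1$ and $g_2$. Let $\varepsilon=\pm\pi/2$ be a step function on $\mathbb T$ that changes sign exactly at these zeros. Its conjugate function is $\tilde\varepsilon=\pm\log|g_1/g_2|$.

Group the $2n$ arcs determined by $X$ into $n$ adjacent pairs. Write $\varepsilon=\varepsilon_0+\varepsilon_1$, where $\varepsilon_1$ is the restriction to the pairs whose midpoint is in $S$. Then $\varepsilon_0$ has mean zero on every pair.

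For $y\in Y$, and $x$ within arc distance $\pi/(4n)$ of $y$,

$$|\tilde\varepsilon_0(y)|\le C,\qquad|\tilde\varepsilon_1(x)-\tilde\varepsilon_1(y)|\le C. \tag{8.1}$$

Indeed, the derivative of the conjugate kernel $\cot(\theta/2)$ is $O(\theta^{-2})$. So the $j$-th pair from $y$ contributes $O(j^{-2})$ to either quantity. The nearest pairs contribute $O(1)$, because both step functions are constant within distance $\pi/(2n)$ of $y$.

We now use Zygmund's argument for conjugates of bounded functions. For $\frac12\le\alpha<1$, let $\Phi$ be the analytic function in the disk with boundary values $\alpha(\varepsilon_1+\mathrm i\tilde\varepsilon_1)$. Then $\Phi(0)$ is real and $\operatorname{Re}\cos\Phi>0$. By Fatou's lemma,

$$\int_{\mathbb T}\cos(\alpha\varepsilon_1)\cosh(\alpha\tilde\varepsilon_1)\le1.$$

Since $\cos(\alpha\varepsilon_1)\ge1-\alpha$, it follows that

$$(1-\alpha)\int_{\mathbb T}\big(\cosh(\alpha\tilde\varepsilon_1)-1\big)\le\int_{\mathbb T}\big(1-\cos(\alpha\varepsilon_1)\big)\le\frac{|S|}n.$$

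If $C_0$ is large and $\mu(y)>C_0$, then (8.1) gives $\cosh(\alpha\tilde\varepsilon_1)-1\ge\mu(y)^\alpha/C$ on an arc of measure $1/(4n)$ around $y$. These arcs are disjoint. Hence

$$\sum_{\mu(y)>C_0}\mu(y)^\alpha\le A:=\frac{C(d+1)}{1-\alpha}.$$

Each term with $y\notin Y_0$ is at most $A/(u+1)$. The sum in the lemma is therefore at most $A\,(A/(u+1))^{(1-\alpha)/\alpha}$. Choose $(1-\alpha)^{-1}=2+\log\frac{d+1}{u+1}$. The second factor is then bounded, and the lemma follows. ∎

### 8.2. An inequality for rational functions

**Lemma 8.2.** *Let $\emptyset\ne S\subset X$, and let $\delta$ be the arc distance to $S$. Suppose that $U$ is a function on $Y$ with $bU=p$ on $Y$, where $b,p\in\mathcal P_D$ and $b\ne0$. Then*

$$\frac1n\sum_Y|U|\,\delta^{-1/2}\le C\sqrt{D+|S|}\,\Big(\frac1n\sum_Y|U|^2\Big)^{1/2}.$$

*Proof.* Put $L=D+|S|$. We first show that a rational function $f$ of degree $O(L)$, without poles on $\mathbb T$, satisfies

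$$\int_{\mathbb T}|f|\,\delta^{-1/2}\le C\sqrt L\,\|f\|. \tag{8.2}$$

After multiplication by a Blaschke product, we may assume that $f$ has no poles in the disk. Then $f\in H^2\ominus BH^2$, where $H^2$ is the Hardy space and $B$ is a Blaschke product of degree $O(L)$. Cauchy's formula and orthogonality to $BH^2$ give, as in [4],

$$f'(z)=\int_{\mathbb T}f(x)\,\bar x\,\mathcal K(z,x)^2\,dx,\qquad\mathcal K(z,x)=\frac{1-\overline{B(x)}B(z)}{1-\bar xz}.$$

For $0<t\le\pi$, the mean of $|\mathcal K(\cdot,x)|^2$ on $|z|=e^{-t}$ is at most $\min(|B'(x)|,C/t)$. Since $\int_{\mathbb T}|B'|=\deg B$, we obtain the following inequality of Pekarskii's type:

$$\int_0^\pi t^{-1/2}\int_{\mathbb T}|f'(e^{-t}x)|\,dx\,dt\le C\int_{\mathbb T}|f|\,|B'|^{1/2}\le C\sqrt L\,\|f\|. \tag{8.3}$$

Parametrize a component of $\mathbb T\setminus S$, after a rotation, by $0<\theta<2\ell$. Let $f_{\max}$ be the radial maximal function of $f$. For $0<\theta<\ell$ and $0<c<1$,

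$$|f(e^{\mathrm i\theta})|\le f_{\max}(e^{\mathrm i(\theta+c\ell)})+2\int_0^\ell|f'(e^{\mathrm i(\theta+ct)-t})|\,dt.$$

Multiply by $\theta^{-1/2}$ and integrate in $\theta$ and $c$. For fixed $\vartheta$, the integral of $(\vartheta-ct)^{-1/2}$ over those $c\in(0,1)$ with $ct<\vartheta$ is at most $2t^{-1/2}$. Hence

$$\int_0^\ell\frac{|f(e^{\mathrm i\theta})|}{\sqrt\theta}\,d\theta\le C\Big(\int_0^{2\ell}f_{\max}^2\,d\vartheta\Big)^{1/2}+4\int_0^\ell t^{-1/2}\int_0^{2\ell}|f'(e^{\mathrm i\vartheta-t})|\,d\vartheta\,dt.$$

The other half of the component is treated in the same way. Sum over the $|S|$ components. Cauchy–Schwarz, the maximal inequality $\|f_{\max}\|\le C\|f\|$, and (8.3) give (8.2).

We turn to the discrete statement, normalizing $\frac1n\sum|U|^2=1$. Since $n\delta\ge1$ on $Y$, any $O(L)$ points contribute $O(\sqrt L)$ and may be ignored. On $\mathbb T$ let

$$R=\frac pb,\qquad f=\frac R{1+L|R|^2/n}.$$

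This is the restriction of a rational function of degree $O(L)$, and $|f|^2\le n/L$ on $\mathbb T$. As $|f|^2$ is also rational of degree $O(L)$, the circle splits into $O(L)$ arcs on which $|f|$ is monotone.

On all but $O(L)$ of the $n$ arcs determined by $Y$, the function $|f|$ is therefore bounded by the larger endpoint value of $|U|$. The remaining arcs contribute $O(1)$ to $\|f\|^2$. Thus $\|f\|\le C$.

For all but $O(L)$ points $y\in Y$, we have $b(y)\ne0$ and $|U(y)|^2\le n/L$, and $|f|$ is monotone on the union of the two arcs adjacent to $y$. On one of those arcs, $|f|\ge|U(y)|/2$ and $\delta\le5\delta(y)$. These points contribute at most $C\int_{\mathbb T}|f|\delta^{-1/2}$, and (8.2) completes the proof. ∎

### 8.3. An integral representation

For a measure $\nu$, let $H_\nu$ be the Hankel matrix of the moments $\int z^j\,d\nu$, $0\le j\le2N$. The next lemma is a finite version of the decomposition of nuclear Hankel operators into operators of rank one [13, 14].

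**Lemma 8.3.** *Let $N\ge1$ and $v\in\mathbb C^{2N+1}$. There is a compactly supported complex measure $\nu$ without atoms such that $H_\nu=H_v$ and, for every jointly measurable random function $f$ on $\mathbb C$,*

$$\mathbb E\|H_{f\nu}\|_{S_p}^p\le C\|H_v\|_{S_p}^p\,\sup_z\mathbb E|f(z)|^p,\qquad p=1,2,$$

*whenever the supremum is finite.*

*Proof.* Let $\chi(j)=\min(1,\max(0,\frac32-j/N))$, so that $\chi(j)+\chi(2N-j)=1$. Reversing a sequence preserves the singular values of its Hankel matrix. On measures it corresponds to multiplication by $z^{2N}$ followed by the substitution $z\mapsto1/z$. It therefore suffices to represent $\chi v$, with the stated bounds in terms of $H_v$.

Let $\ell$ run over $1,2,4,\dots$. Let $\eta_\ell$ be the piecewise linear hat function with value $1$ at $\ell$ and support $[\ell/2,2\ell]$. Set

$$\theta_\ell(j)=\chi(j)\eta_\ell(j+1),\qquad\psi_\ell(x)=\sum_j\theta_\ell(j)e^{j/\ell}v_jx^{-j}.$$

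Only $\ell<3N+2$ contribute. Since $\sum_\ell\theta_\ell=\chi$, the measure defined by

$$\int F\,d\nu=\sum_\ell\int_{\mathbb T}F(e^{-1/\ell}x)\psi_\ell(x)\,dx$$

has moments $\chi(j)v_j$. We claim that

$$\sum_\ell\ell\,\|\psi_\ell\|_{L^p}^p\le C\|H_v\|_{S_p}^p,\qquad p=1,2. \tag{8.4}$$

Let $H_\ell$ be the principal submatrix of $H_v$ on the indices with $\ell/8\le i+1\le2\ell$. The index sets split into five families of disjoint sets, so $\sum_\ell\|H_\ell\|_{S_p}^p\le5\|H_v\|_{S_p}^p$.

Let $t_\ell(j)$ count the entries of $H_\ell$ with $i+i'=j$. If $\theta_\ell(j)\neq0$, then $\ell/2<j+1<2\ell$ and $j<3N/2$, which gives

$$t_\ell(j)\ge\min(\ell/4,\,2N+1-j)\ge\ell/6.$$

Parseval's identity now proves (8.4) for $p=2$.

For $p=1$, the singular value decomposition of $H_\ell$ and Cauchy–Schwarz give

$$\Big\|\sum_jt_\ell(j)v_jx^{-j}\Big\|_{L^1}\le\|H_\ell\|_{S_1}.$$

The function $\ell\psi_\ell$ is the convolution of this sum with a kernel $\Psi$ whose coefficients are $\ell\theta_\ell(j)e^{j/\ell}/t_\ell(j)$ on the support of $\theta_\ell$, and zero elsewhere. There are $O(\ell)$ nonzero coefficients. They are $O(1)$, and their successive differences are $O(1/\ell)$. By Cauchy–Schwarz,

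$$\|\Psi\|_{L^1}^2\le\big(\|\Psi\|^2+\ell^2\|(1-x)\Psi\|^2\big)\int_{\mathbb T}\frac{dx}{1+\ell^2|1-x|^2}\le C.$$

This proves (8.4) for $p=1$.

Finally, put $F_\ell(x)=f(e^{-1/\ell}x)\psi_\ell(x)$. For $|z|=e^{-1/\ell}$, the Hankel matrix of $(z^j)$ has nuclear norm at most $2\ell$. Therefore

$$\|H_{f\nu}\|_{S_1}\le2\sum_\ell\ell\,\|F_\ell\|_{L^1}.$$

Write $c_\ell(j)=\int_{\mathbb T}x^jF_\ell$. Since $(j+1)\sum_\ell\ell^{-1}e^{-2j/\ell}\le C$, Cauchy–Schwarz and Bessel's inequality give

$$\|H_{f\nu}\|_{S_2}^2\le\sum_j(j+1)\Big|\sum_\ell e^{-j/\ell}c_\ell(j)\Big|^2\le C\sum_\ell\ell\,\|F_\ell\|_{L^2}^2.$$

Taking expectations and applying (8.4) completes the proof. ∎
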